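# Fréchet Correlation Matrices of Gaussian Random Objects in Multiple Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every correlation matrix belongs to some multivariate normal distribution. We ask what replaces this fact for the centered Fréchet correlation matrix of Fout & Fosdick. For Gaussian objects in normed spaces, we show that the attainable matrices are, up to boundary points, exactly the completely positive semidefinite ones. The same restriction holds for all translation invariant metrics with convex balls on spaces of dimension at most three, and it fails in dimension four. In particular, the Gaussian correlation inequality has a completely positive semidefinite strengthening in $\mathbb R^D$ if and only if $D\le3$. Lastly, we exhibit a $5\times5$ matrix that can be approximated but not attained, and bound the dimension needed to approximate it.

## 1 Introduction

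Statistical methods for networks, distributions and other random objects are often built from distances to a Fréchet mean. Dubey & Müller [1] developed an analysis of variance in this way. Fout & Fosdick [2] extended it to objects measured in several metric spaces, summarizing dependence by the correlation matrix of the distances to the means. In their simulations with normally distributed parameters, tests comparing these matrices were the most sensitive to changes in dependence.

In classical MANOVA, a normal model can reproduce any correlation matrix. It is natural to ask which Fréchet correlation matrices it can reproduce, since the answer determines which alternatives a Gaussian power study can explore. Attainable matrices have been studied for Spearman's rho [3, 4] and tail dependence [5], but we know of no such study for this coefficient.

The closest earlier results concern one entry at a time. Hu [6] proved that even convex functions of a centered Gaussian vector are nonnegatively correlated. The Gaussian correlation inequality says the same for indicators of symmetric convex sets. It is due to Pitt [7] in the plane and Royen [8] in general. A quantitative version appears in [9], and later proofs and equality cases are reviewed in [10, §1.2]. These results make a Gaussian Fréchet correlation matrix entrywise nonnegative, but do not say which nonnegative matrices occur.

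In this manuscript we answer that question for normed spaces, up to boundary points (Theorems 1 and 2). We then find the exact dimension in which more general metrics, including bounded ones, escape the restriction (Theorem 3). Finally, we study the boundary (Theorem 4). The main tool is a covariance identity that averages Hessians over a random image of the four-dimensional sphere.

## 2 Fréchet Covariance and Completely Positive Semidefinite Matrices

We first recall the definitions from [2]. For $s\in\{1,\dots,S\}$, let $X_s$ be a random object in a metric space $(\Omega_s,d_s)$. Let $\mu_s$ be a Fréchet mean, that is, a minimizer of $\omega\mapsto E[d_s^2(X_s,\omega)]$. The *centered Fréchet covariance matrix* has entries
$$\Sigma'(s,s')=\operatorname{Cov}\big(d_s(X_s,\mu_s),\,d_{s'}(X_{s'},\mu_{s'})\big).$$
Rescaling it to unit diagonal gives the *centered Fréchet correlation matrix* $P$.

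Without distributional assumptions, $P$ is arbitrary. Take a bounded vector $Y$ with the desired correlations, a large constant $c$, and an independent fair sign $\zeta$. Then $X_s=\zeta(c+Y_s)\in\mathbb R$ has distance $c+Y_s$ from its mean.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the entrywise Euclidean inner product and norm of matrices and tensors, and $|\cdot|$ for the length of a vector. An $S\times S$ matrix is *completely positive semidefinite* [11] if it equals $(\langle G_s,G_{s'}\rangle)$ for positive semidefinite (PSD) matrices $G_1,\dots,G_S$ of some common size. Direct sums show that these matrices form a convex cone, which arises in the study of quantum correlations [11, 12]. Let $\mathcal C_S$ be its closure.

Every member of $\mathcal C_S$ is PSD and entrywise nonnegative. For $S\le4$ the converse holds, since every such matrix is $BB^T$ with $B$ entrywise nonnegative. For $S\ge5$ the converse fails. See [11] for both facts. From the definition,
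$$C\in\mathcal C_m\ \Longrightarrow\ BCB^T\in\mathcal C_S\quad\text{for every entrywise nonnegative } S\times m \text{ matrix } B.\tag{1}$$
In particular, $\Sigma'\in\mathcal C_S$ if and only if $P\in\mathcal C_S$. We will also use the following elementary fact.

**Lemma 1.** For PSD matrices $A,B$ there is an orthogonal projection $\Pi$ such that $\|(I-\Pi)A\|$ and $\|\Pi B\|$ are at most $\langle A,B\rangle^{1/2}$.

*Proof of Lemma 1.* Let $C_\pm$ be the positive and negative parts of $A-B$, and let $\Pi$ project onto the range of $C_+$. Put $R=A-C_+=B-C_-$. Then $(I-\Pi)A=(I-\Pi)R$ and $\Pi B=\Pi R$, while
$$\|R\|^2=\langle A,B\rangle-\langle A,C_-\rangle-\langle C_+,B\rangle\le\langle A,B\rangle.\qquad\square$$

## 3 Gaussian Random Objects

Throughout we assume the following.

**A.1** Each $\Omega_s$ is a real vector space, and $d_s$ is translation invariant with convex closed balls.

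This covers every norm, as well as bounded metrics such as $\min(1,\|x-y\|_s)$. Let $Z\sim N(0,I_D)$, with law $\gamma$. A *Gaussian object vector of dimension $D$* has the form $X_s=\mu_s+L_sZ$, with linear maps $L_s:\mathbb R^D\to\Omega_s$. Scenario 1 of [2] is an example, after identifying the distribution $N(a,1)$ with $a$.

Anderson's inequality [13] states that $\Pr(x+Y\in K)\le\Pr(Y\in K)$ when $Y$ has a symmetric log-concave law and $K$ is symmetric and convex. It shows that $\mu_s$ is a Fréchet mean of $X_s$, and this is the mean we use. Thus $\Sigma'$ is the covariance matrix of the variables $f_s(Z)$, where $f_s(z)=d_s(L_sz,0)$. Each $f_s$ is even and *quasiconvex*, meaning that its sublevel sets are convex. It is subadditive and bounded on cubes, so it grows at most linearly.

For an even measurable function $f$ of polynomial growth, define
$$u_f(x,\sigma)=E f(x+\sigma Z),\qquad T_f^k=\frac{\nabla_x^ku_f(0,1)}{\sqrt{k!}}.$$
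The symmetric tensors $T^k_f$ are the Hermite coefficients of $f$, and they vanish for odd $k$. If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\tau I$, Mehler's formula gives
$$E[f(Z)g(Z')]=\sum_{k\ge0}\tau^k\langle T_f^k,T_g^k\rangle.\tag{2}$$
With $T_f=(T_f^2,T_f^4,\dots)$, we therefore have $\operatorname{Cov}(f,g)=\langle T_f,T_g\rangle$ under $\gamma$. For a matrix $M$, let $M_{[i]}$ denote its action on the $i$th index of each tensor.

Let $W$ be a $D\times5$ matrix of independent standard normals, and let $\theta$ be an independent uniform point on the unit sphere of $\mathbb R^5$. For $0\le r<1$, define the smoothed Hessian and its spherical average by
$$H_f(r,z)=\nabla_x^2u_f\big(\sqrt r\,z,\sqrt{1-r}\big),\qquad \bar H_f(r)=E[H_f(r,W\theta)\mid W].$$

**Lemma 2.** Let $f,g$ be even and of polynomial growth. For $D\times D$ matrices $M,N$,
$$\langle M_{[1]}N_{[2]}T_f,T_g\rangle=\int_0^1(1-r)\,E\langle MH_f(r,Z)N^T,H_g(r,Z)\rangle\,dr.\tag{3}$$
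Moreover, with $\Lambda(r)=E\langle\bar H_f(r),\bar H_g(r)\rangle$,
$$3\operatorname{Cov}(f,g)=\lim_{r\uparrow1}\Lambda(r)+\int_0^1r\Lambda(r)\,dr.\tag{4}$$

For $M=N=I$, (3) is the classical second order interpolation formula [6, 14]. We have not seen (4) before. It was suggested by the way Royen's proof [8] adds two degrees of freedom to a chi-square law.

*Proof of Lemma 2.* Since $EH_f(r,x+Z)=\nabla^2_xu_f(\sqrt r\,x,1)$, the Hermite coefficient of $H_f(r,\cdot)$ of order $k-2$ is $r^{(k-2)/2}\sqrt{k(k-1)}\,T_f^k$. By (2),
$$E\langle MH_f(r,Z)N^T,H_g(r,Z')\rangle=\sum_{k\ge2}k(k-1)(r\tau)^{k-2}\langle M_{[1]}N_{[2]}T_f^k,T_g^k\rangle.\tag{5}$$
Setting $\tau=1$ and integrating against $(1-r)\,dr$ gives (3). Here and below, Cauchy–Schwarz justifies termwise integration.

Let $\theta'$ be an independent copy of $\theta$. Given $\theta,\theta'$, the vectors $W\theta$ and $W\theta'$ are standard normal with cross-covariance $\tau I$, where $\tau=\langle\theta,\theta'\rangle$. The density of $\tau$ is $\frac34(1-\tau^2)$ on $[-1,1]$, so $E\tau^{k-2}=3/(k^2-1)$ for even $k$. Hence (5) gives
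$$\Lambda(r)=\sum_{k\ge2}\frac{3k}{k+1}\,r^{k-2}\langle T_f^k,T_g^k\rangle.$$
Equation (4) follows from $\frac{3k}{k+1}+\frac3{k+1}=3$. $\square$

## 4 Properties of Gaussian Fréchet Covariance

### 4.1 The Attainable Matrices

The necessary condition uses one more assumption.

**A.2** For each $s$, either $d_s$ is induced by a norm or $\dim\Omega_s\le3$.

The two kinds of space may be mixed, and neither $S$ nor $D$ is restricted.

**Theorem 1 (Necessity).** Under A.1 and A.2, every Gaussian object vector has $\Sigma'\in\mathcal C_S$.

*Proof of Theorem 1.* By (4), it is enough to show that each $\bar H_{f_s}(r)$ is PSD, because a closed convex cone is preserved by expectations, positive integrals and limits. If $d_s$ is induced by a norm, then $f_s$ is convex, so $H_{f_s}$ is already PSD.

Otherwise $f=f_s$ is even and quasiconvex, and $f(z)=f(Qz)$ for an orthogonal projection $Q$ of rank at most three. Condition on $W$. Then $\bar H_f(r)$ is the Hessian at zero of the smooth function
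$$x\mapsto Ef(Qx+Y),\qquad Y=\sqrt r\,QW\theta+\sqrt{1-r}\,QZ,$$
with $Z$ independent of $(W,\theta)$. The map $QW$ factors through an orthogonal projection of $\mathbb R^5$ onto a three-dimensional subspace. By Archimedes' projection theorem, that projection sends $\theta$ to a uniform point of the unit ball. Linear images and convolutions preserve log-concavity, so $Y$ is symmetric and log-concave.

Anderson's inequality, applied to the sublevel sets of $f$, shows that the displayed function is minimized at zero. Its Hessian there is PSD. $\square$

For $S\ge5$, some nonnegative correlation matrices therefore cannot even be approximated under A.1 and A.2. The conclusion extends to jointly Gaussian objects in separable Banach spaces, since these are mean square limits of finite-dimensional ones. For normed spaces the condition is also essentially sufficient, whichever norms are prescribed.

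**Theorem 2 (Sufficiency).** Let $\Omega_1,\dots,\Omega_S$ be any infinite-dimensional normed spaces. Every matrix in the interior of $\mathcal C_S$ equals $\Sigma'$ for some Gaussian object vector in these spaces. Hence the closure of the attainable set is exactly $\mathcal C_S$.

The proof is in Appendix A.

### 4.2 Bounded Metrics in Four Dimensions

The methods of [1, 2] are formulated for bounded metric spaces, so it matters whether A.2 can be dropped. Royen's theorem keeps every entry of $\Sigma'$ nonnegative under A.1 alone. The matrix condition, however, fails at the first dimension that A.2 excludes.

**Theorem 3 (Failure in Dimension Four).** For some $S$, there are origin-symmetric convex bodies $K_1,\dots,K_S\subset\mathbb R^4$ such that
$$\big(\gamma(K_s\cap K_{s'})-\gamma(K_s)\gamma(K_{s'})\big)_{s,s'}\tag{6}$$
does not belong to $\mathcal C_S$. There are also bounded continuous metrics $d_1,\dots,d_S$ on $\mathbb R^4$, satisfying A.1, for which $X_1=\dots=X_S=Z$ has $\Sigma'\notin\mathcal C_S$.

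The proof is in Appendix B. It shows that any representation of all these covariances by PSD matrices must behave like a Hessian. This forces an additional inequality, which a thin needle and a small neighborhood of the origin violate.

**Corollary 1.** The matrix (6) belongs to $\mathcal C_S$ for every finite family of origin-symmetric convex bodies in $\mathbb R^D$ if and only if $D\le3$.

*Proof of Corollary 1.* For $D\le3$, the proof of Theorem 1 applies to $f_s=1-\mathbf 1_{K_s}$. For $D\ge4$, multiply the bodies in Theorem 3 by a sufficiently large cube in $\mathbb R^{D-4}$. $\square$

Thus, in $\mathbb R^3$, the Gaussian correlation inequality follows from the fact that two PSD matrices have nonnegative inner product. In $\mathbb R^4$ there can be no identity $\gamma(K\cap L)-\gamma(K)\gamma(L)=E\langle G_K,G_L\rangle$ in which each body $K$ is assigned a random PSD matrix $G_K$.

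### 4.3 Effect of Dimension at the Boundary

We return to normed spaces. If $C=BB^T$ with $B=(b_{sk})$ entrywise nonnegative, then $X_s=(1-2/\pi)^{-1/2}(b_{sk}Z_k)_k$, with the $\ell_1$ norm, has $\Sigma'=C$. So all of $\mathcal C_S$ is attained when $S\le4$.

For $S=5$, let $v_1,\dots,v_5$ be the unit vectors along $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$ and $(1,-2)$. The Gram matrix of the projections $v_sv_s^T$ is
$$P^*=\frac1{10}\begin{pmatrix}10&0&5&5&2\\0&10&5&5&8\\5&5&10&0&1\\5&5&0&10&9\\2&8&1&9&10\end{pmatrix}\in\mathcal C_5.$$
Five planar projections were also used in [15], to give a completely positive semidefinite matrix with no factorization $BB^T$ as above.

**Theorem 4 (Approximation at the Boundary).** There is an absolute constant $c>0$ with the following property. For a Gaussian object vector of dimension $D$ in any five normed spaces, put $\varepsilon=\max_{s,s'}|P(s,s')-P^*(s,s')|$. Then $\varepsilon\ge cD^{-6}$. If $P(1,2)=P(3,4)=0$, then $\varepsilon\ge c/D$.

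For every $D\ge2$, Euclidean norms achieve $P(1,2)=P(3,4)=0$ with $\varepsilon\le1/(D-1)$.

The proof is in Appendix C. Appending independent objects gives examples for larger $S$. Consequently, the set of matrices attained by Gaussian object vectors in normed spaces is closed if and only if $S\le4$.

## 5 Conclusions

Normality places no restriction on an ordinary correlation matrix. For Fréchet correlations in normed spaces it imposes complete positive semidefiniteness, and away from the boundary it imposes nothing else. A different choice of norms cannot take a Gaussian power study outside this cone. Other metrics with convex balls can, but only if some space has dimension at least four.

Several questions remain. The proof of Theorem 3 gives no explicit value of $S$, and we do not know whether A.1 alone allows every nonnegative correlation matrix to be approximated. The rate in Theorem 4 is sharp when the zero entries are reproduced exactly, but the general exponent is open.

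## Appendix A: Proof of Sufficiency (Theorem 2)

Let $C$ be interior to $\mathcal C_S$. A finite-dimensional convex set and its closure have the same interior. Hence some closed ball $\mathcal B$ centered at $C$ lies in a simplex whose vertices $C^j=(\langle G^j_s,G^j_{s'}\rangle)$ are completely positive semidefinite. For $C'=\sum_j\lambda_jC^j\in\mathcal B$, put $G_s=\bigoplus_j\sqrt{\lambda_j}\,G_s^j$. These PSD matrices have a fixed size $n$, depend continuously on $C'$, and have Gram matrix $C'$. Shrinking $\mathcal B$, we may assume that they are nonzero.

Let $Z_1,\dots,Z_N$ be independent $N(0,I_n)$ vectors. Set
$$Q_s=\sum_iZ_i^TG_sZ_i,\qquad m_s=N\operatorname{tr}G_s,\qquad R_s=(2Q_s\operatorname{tr}G_s)^{1/2}.$$
Then
$$R_s=\sqrt{2N}\operatorname{tr}G_s+\frac{Q_s-m_s}{\sqrt{2N}}-\frac{(\sqrt{Q_s}-\sqrt{m_s})^2}{\sqrt{2N}}.$$
The middle terms have covariance matrix exactly $C'$. The last fraction is at most $(Q_s-m_s)^2/(m_s\sqrt{2N})$. A Gaussian quadratic form has kurtosis at most $15$, and $m_s\ge N\|G_s\|$, so this fraction has $L^2$ norm at most $\sqrt{30/N}\,\|G_s\|$.

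For any $\eta>0$, Dvoretzky's theorem [16] provides linear maps $V_s:\mathbb R^{Nn}\to\Omega_s$ with $|x|\le\|V_sx\|_s\le(1+\eta)|x|$. Define
$$X_s=\sqrt{2\operatorname{tr}G_s}\;V_s\big(G_s^{1/2}Z_1,\dots,G_s^{1/2}Z_N\big),$$
so that $R_s\le\|X_s\|_s\le(1+\eta)R_s$. Let $\Phi(C')$ be the centered Fréchet covariance matrix of this vector.

The map $\Phi$ is continuous. Taking $N$ large and then $\eta$ small makes $\|\Phi(C')-C'\|$ smaller than the radius of $\mathcal B$, uniformly on $\mathcal B$. By Brouwer's theorem, $C'\mapsto C+C'-\Phi(C')$ has a fixed point in $\mathcal B$, and there $\Phi(C')=C$.

Finally, $\mathcal C_S$ has nonempty interior, because the matrices $bb^T$ with $b\ge0$ span the symmetric matrices. It is therefore the closure of its interior, and Theorem 1 gives the last assertion. $\square$

## Appendix B: Proof of Failure in Dimension Four (Theorem 3)

Let $\mathcal V$ be the set of continuous, even, quasiconvex functions of polynomial growth on $\mathbb R^4$. Let $e$ be the first coordinate vector, and define
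$$\beta(f,g)=\big\langle(ee^T)_{[1]}(ee^T)_{[2]}T_f,\;T_g\big\rangle.$$

**Lemma 3.** Suppose that every finite family $f_1,\dots,f_S\in\mathcal V$ has covariance matrix in $\mathcal C_S$. Then $\beta(f,g)\ge0$ for all $f,g\in\mathcal V$.

*Proof of Lemma 3.* For each finite family and each tolerance, choose PSD matrices $G(f)$ whose Gram matrix approximates the covariances within that tolerance. This gives a net along which $\langle G(f),G(g)\rangle\to\operatorname{Cov}(f,g)$ for all $f,g\in\mathcal V$. Write $A\simeq B$ when $\|A-B\|\to0$ along the net. Every linear relation among members of $\mathcal V$ holds up to $\simeq$ among their matrices, as one sees by expanding the squared norm.

*Step 1: quadratic functions.* We follow the classical construction of a Jordan homomorphism from a map that preserves orthogonality, as in [17]. For an orthogonal projection $Q$ on $\mathbb R^4$, let $q_Q(z)=z^TQz$, and put $\xi=G(q_I)$. Since $\operatorname{Cov}(q_Q,q_{I-Q})=0$, Lemma 1 gives a net of orthogonal projections $p_Q$ with
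$$p_Q\xi\simeq G(q_Q)\simeq\xi p_Q.\tag{7}$$

Consider the algebra of nets $a$ that are bounded in operator norm and satisfy $a\xi\simeq\xi a$. Those with $a\xi\simeq0$ form a two-sided ideal that is closed under transposition. For the rest of this step we work in the quotient.

By (7), any linear relation among projections $Q$ also holds among the $p_Q$. So $Q\mapsto p_Q$ extends to a linear map $J$ on symmetric matrices. If $QQ'=0$, then $p_Q+p_{Q'}=p_{Q+Q'}$ is idempotent, so $p_Qp_{Q'}+p_{Q'}p_Q=0$. Spectral decomposition now gives $J(A^2)=J(A)^2$.

Polarizing, $J$ preserves $A\circ B=AB+BA$. Since $2ABA=A\circ(A\circ B)-A^2\circ B$, it also preserves $ABA$, and hence $ABC+CBA$.

For a unit vector $u$, write $p_u=p_{uu^T}$ and $q_u=q_{uu^T}$. Fix unit vectors $u,v$, and put
$$\kappa=\langle u,v\rangle,\qquad \alpha=\langle u,e\rangle\langle v,e\rangle,\qquad t=\kappa\,p_up_ep_v-\alpha\,p_up_v.$$
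Assume $0<|\kappa|<1$. The corresponding expression in $uu^T,ee^T,vv^T$ vanishes, so the identities just proved give $t+t^T=0$. We have $t=p_ut$, and also $t=-t^T=p_vt$. Therefore
$$t=p_up_vp_ut=\kappa^2t,$$
so $t=0$ in the quotient. In terms of nets, $t\xi\simeq0$.

*Step 2: ridge functions.* Call $h(z)=\phi(\langle u,z\rangle)$ a *ridge function in direction $u$* if $\phi$ is smooth and even with $0\le\phi''\le2$. Both $h$ and $q_u-h$ are convex and belong to $\mathcal V$. Let $F=G(h)$ and $\tilde F=G(q_u-h)$. For a net $a$ bounded in operator norm,
$$\|aF\|^2=\langle F^{1/2}a^TaF^{1/2},F\rangle\le\|aFa^T\|\,\|F\|\le\|a(F+\tilde F)a^T\|\,\|F\|.$$
Thus $aG(q_u)\simeq0$ implies $aF\simeq0$. Taking $a=I-p_u$ gives $F\simeq p_uFp_u$.

Let $h'$ be a ridge function in direction $v$, and put $F'=G(h')$. Likewise $F'\simeq p_vF'p_v$. Since $tG(q_v)\simeq t\xi p_v\simeq0$, we also have $tF'\simeq0$ and $F't^T\simeq0$. Consequently,
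$$\begin{aligned}\kappa^2\langle F,p_eF'p_e\rangle&=\big\langle F,(\kappa p_up_ep_v)F'(\kappa p_up_ep_v)^T\big\rangle+o(1)\\&=\alpha^2\langle F,p_up_vF'p_vp_u\rangle+o(1)\\&=\alpha^2\operatorname{Cov}(h,h')+o(1).\end{aligned}$$
On the other hand, $T_h^k$ and $T_{h'}^k$ are multiples of $u^{\otimes k}$ and $v^{\otimes k}$, so $\kappa^2\beta(h,h')=\alpha^2\operatorname{Cov}(h,h')$. We conclude that
$$\langle G(h),p_eG(h')p_e\rangle\to\beta(h,h').\tag{8}$$

*Step 3: approximation.* The span of the ridge functions contains every $\cos\langle w,z\rangle$, so it is dense in the even part of $L^2(\gamma)$. Given $f,g\in\mathcal V$ and $\epsilon>0$, choose finite linear combinations $\sum a_ih_i$ and $\sum b_jh'_j$ within $\epsilon$ of $f$ and $g$. After a small perturbation of the directions, each pair $h_i,h'_j$ has $0<|\kappa|<1$.

The limit of $\|G(f)-\sum a_iG(h_i)\|$ is at most $\epsilon$, and similarly for $g$. The maps $A\mapsto p_eAp_e$ and $(ee^T)_{[1]}(ee^T)_{[2]}$ are contractions. Letting $\epsilon\to0$ therefore extends (8) to $f,g$. Its left side is nonnegative, so $\beta(f,g)\ge0$. $\square$

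*Proof of Theorem 3.* Suppose that (6) belongs to $\mathcal C_S$ for every finite family of symmetric convex bodies in $\mathbb R^4$. Each $f\in\mathcal V$ satisfies
$$f=f(0)+\int_{f(0)}^\infty\big(1-\mathbf 1_{\{f\le y\}}\big)\,dy.$$
Take Riemann sums, and intersect the sublevel sets with large balls. This shows that, up to constants, $f$ is an $L^2$ limit of nonnegative combinations of functions $1-\mathbf 1_K$ with $K$ a symmetric convex body. By (1), the hypothesis of Lemma 3 holds. We derive a contradiction by taking three successive limits.

Write $z=(x,w)\in\mathbb R\times\mathbb R^3$. Let $a,b$ be smooth, even, compactly supported log-concave functions on $\mathbb R$. Then
$$f=-a(x)e^{-\lambda|w|^2/2},\qquad g=-b(x)e^{-\lambda|w|^2/2}$$
belong to $\mathcal V$ for $\lambda>0$. Let $\varphi_r$ be the standard bivariate normal density with correlation $r$, and put
$$\psi(r)=\iint a''(x)\,b''(y)\,\varphi_r(x,y)\,dx\,dy.$$
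Lemma 3 and (3) give
$$0\le\beta(f,g)=\int_0^1(1-r)\big((1+\lambda)^2-\lambda^2r^2\big)^{-3/2}\psi(r)\,dr.$$
Multiply by $\lambda^3$ and let $\lambda\to\infty$. Writing $\nu=1-r^2$, the weight $(1-r)\nu^{-3/2}$ is integrable and $\psi$ is bounded, so
$$\int_0^1(1-r)\nu^{-3/2}\psi(r)\,dr\ge0.\tag{9}$$

Next fix $\ell>0$. Take $b$ to be a smooth, even, log-concave probability density supported on $[-\epsilon,\epsilon]$, and take $a=\mathbf 1_{[-\ell,\ell]}*b$. The derivatives of $\varphi_r$ are bounded near $(\pm\ell,0)$, uniformly in $r\in[0,1)$. Integrating by parts and letting $\epsilon\to0$, we find that $\psi(r)$ converges boundedly to
$$2\,\partial_x\partial_y^2\varphi_r(\ell,0)=\frac{\ell}{\pi}\,\nu^{-5/2}e^{-\ell^2/(2\nu)}\Big(1+2r^2-\frac{r^2\ell^2}{\nu}\Big).$$
Insert this in (9) and substitute $y=\ell r/\sqrt\nu$. After removing the positive factor $e^{-\ell^2/2}/(\pi\ell^3)$, we obtain
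$$\int_0^\infty\frac{(\ell^2+y^2)^{3/2}}{1+r}\,(1+2r^2-y^2)\,e^{-y^2/2}\,dy\ge0,\qquad r=\frac y{\sqrt{\ell^2+y^2}}.$$

Finally let $\ell\to0$. By dominated convergence, the left side tends to
$$\frac12\int_0^\infty y^3(3-y^2)e^{-y^2/2}\,dy=\frac{6-8}2=-1.$$
This contradiction proves the first assertion.

For the second, let $\|\cdot\|_s$ be the norm with unit ball $K_s$. For $0<\epsilon<1$, put
$$\chi(y)=\min(y/\epsilon,1)+\min\big((y-1)_+/\epsilon,1\big),\qquad d_s(z,z')=\chi(\|z-z'\|_s).$$
The function $\chi$ is nondecreasing and $\epsilon^{-1}$-Lipschitz. It is also subadditive. If both arguments are at least $\epsilon$, this follows from $\chi\le2$, and otherwise it follows from the Lipschitz bound. So $d_s$ is a bounded continuous metric satisfying A.1.

As $\epsilon\to0$, $d_s(Z,0)\to2-\mathbf 1_{K_s}(Z)$ in $L^2$, so $\Sigma'$ converges to (6). Since $\mathcal C_S$ is closed, $\Sigma'\notin\mathcal C_S$ for small $\epsilon$. $\square$

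## Appendix C: Proof of Approximation at the Boundary (Theorem 4)

For a seminorm $f$, put $A_f=\nabla_x^2u_f(0,1)=\sqrt2\,T_f^2$. This matrix is PSD and equals $EH_f(r,Z)$ for every $r$. Homogeneity gives $u_f(0,\sigma)=\sigma Ef$ and $\nabla^2_xu_f(0,\sigma)=A_f/\sigma$. Differentiating at $\sigma=1$ and using the heat equation $\partial_\sigma u_f=\sigma\Delta u_f$, we get
$$\operatorname{tr}A_f=Ef,\qquad T_f^2=-\sqrt{12}\,\operatorname{tr}_{34}T_f^4,\tag{10}$$
where $\operatorname{tr}_{34}$ contracts the last two indices.

*Upper bound.* Let $N=\lfloor D/2\rfloor$, and take $X_s=v_{s1}Z_1+v_{s2}Z_2$ with independent $Z_1,Z_2\sim N(0,I_N)$. For $f=|\cdot|$ on $\mathbb R^N$, (2) gives
$$P(s,s')=\sum_{k\ge2}w_k\langle v_s,v_{s'}\rangle^k,\qquad w_k=\|T_f^k\|^2/\operatorname{Var}f.$$
In particular, $P(1,2)=P(3,4)=0$. Since $\sum_kk\|T_f^k\|^2=E|\nabla f|^2=1$, we have $\operatorname{Var}f\le\frac12$ and $(Ef)^2\ge N-\frac12$. Rotation invariance and (10) give $\|T_f^2\|^2=(Ef)^2/(2N)$. Therefore
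$$\varepsilon\le1-w_2\le\frac1{2N}\le\frac1{D-1}.$$

*Lower bounds.* Rescale so that $\operatorname{Var}f_s=1$, and abbreviate $T_{f_s},H_{f_s},A_{f_s}$ to $T_s,H_s,A_s$. All implied constants are absolute. The entries of $P$ lie in $[0,1]$, so $\varepsilon\le1$. The linear relations among the $v_sv_s^T$ give
$$T_1+T_2=T_3+T_4+O(\sqrt\varepsilon),\qquad T_5=\tfrac35T_1+\tfrac65T_2-\tfrac45T_3+O(\sqrt\varepsilon).\tag{11}$$

*Step 1: separating the nearly uncorrelated pairs.* Let $\rho=\max\{P(1,2),P(3,4)\}$ and $a=\langle A_1,A_2\rangle\in[0,2]$. The function $r\mapsto E\langle H_1(r,Z),H_2(r,Z)\rangle$ is nonnegative. By (5), it is at least $a-12r^2$ for $r\le\frac12$. Restricting (3) to $r\le\sqrt{a/24}$ shows that $a=O(\rho^{2/3})$. This is a crude form of the power series argument in [9]. The same bound holds for $\langle A_3,A_4\rangle$.

Let $L$ be the Lipschitz constant of $f_s$. A supporting linear functional, together with (10), gives
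$$\sqrt{2/\pi}\,L\le Ef_s=\operatorname{tr}A_s\le\sqrt{2D}.$$
For a unit vector $v$, we have $\partial_v^2u_{f_s}(x,\sigma)=\sigma^{-1}E[\partial_vf_s(x+\sigma Z)\langle v,Z\rangle]$. Hence $0\preceq H_s(r,z)\preceq\sqrt{2D/(1-r)}\,I$. For any orthogonal projection $Q$, (3) now yields
$$\|Q_{[1]}T_s\|^2=\int_0^1(1-r)E\operatorname{tr}(QH_s^2)\,dr\le\sqrt{2D}\operatorname{tr}(QA_s)\le\sqrt2\,D\,\|QA_s\|.$$

Put $\delta^2=\varepsilon+D\rho^{1/3}$. Applying Lemma 1 to $(A_1,A_2)$ and to $(A_3,A_4)$ gives orthogonal projections $\Pi,\Pi'$ such that
$$\Pi_{[1]}T_1-T_1,\quad\Pi_{[1]}T_2,\quad\Pi'_{[1]}T_3-T_3,\quad\Pi'_{[1]}T_4\quad\text{are all }O(\delta).\tag{12}$$
The tensors are symmetric, so the same holds for any other index.

*Step 2: using a third index.* This step is a quantitative form of the argument that the center of a form of degree at least three is commutative [18]. Restrict all tensors to orders $k\ge4$. For distinct $i,j\in\{1,2,3\}$, the operators $\Pi_{[i]}$ and $\Pi'_{[j]}$ commute. Apply their product to the first relation in (11) and use (12), to get
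$$\Pi_{[i]}T_3=\Pi'_{[j]}T_1+O(\delta).$$
Chaining the pairs $(i,j)=(1,2),(3,2),(3,1)$ shows that
$$\Gamma=\Pi_{[1]}T_3-\Pi'_{[1]}T_1$$
is $O(\delta)$ on these orders. By (10), its component of order two is $\Gamma^2=-\sqrt{12}\operatorname{tr}_{34}\Gamma^4$. The contraction has norm at most $\sqrt D$, so over all orders $\Gamma=O(\sqrt D\,\delta)$.

*Step 3: positivity.* Put $U=\Pi_{[1]}\Pi_{[2]}T_3$. By (12),
$$\langle U,T_1\rangle=\tfrac12+O(\delta),\qquad\langle U,T_2\rangle=O(\delta).$$
By Step 2 and (12),
$$U=\Pi'_{[1]}\Pi_{[2]}T_1+O(\sqrt D\,\delta)=\Pi'_{[1]}T_1+O(\sqrt D\,\delta),$$
so $\langle U,T_3\rangle=\frac12+O(\sqrt D\,\delta)$. Both $\Pi H_3\Pi$ and $H_5$ are PSD, so (3) and (11) give
$$0\le\langle U,T_5\rangle=\tfrac3{10}-\tfrac4{10}+O(\sqrt D\,\delta).$$
Thus $D\delta^2=D\varepsilon+D^2\rho^{1/3}$ is bounded below by a positive absolute constant. If $\rho=0$, this gives $\varepsilon\ge c/D$. In general $\rho\le\varepsilon\le1$, and it gives $\varepsilon\ge cD^{-6}$. $\square$
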